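# Learning Curves of Invariant Kernels and Random Features beyond Degeneracy One

Claude

*Autonomous unpublished manuscript*

## Abstract

Mei, Misiakiewicz and Montanari (2021) showed that, in high dimension $d$, a symmetry group of degeneracy $\alpha$ saves a factor $d^\alpha$ in the sample size and width of kernel and random feature regression. They also gave an exact formula for the test error. Their results require $\alpha\le1$. We settle what happens for larger groups. The saving of $d^\alpha$ persists for every $\alpha$. The exact formula holds for all groups when $\alpha<2$ and for all permutation groups, but it is false for an explicit group of degeneracy $2$. The correct general formula involves a weighted projection. We also treat compact groups that have no degeneracy exponent, and we compute the test error at the transitions between plateaus. The main tool is a high-dimensional local Weyl law for invariant harmonics, whose error is controlled by one moment of the character of the group.

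## 1 Introduction

The value of an invariant architecture can be measured by the number of samples it saves. For data on the sphere or the hypercube in high dimension $d$, an inner-product kernel needs about $d^s$ samples to learn polynomials of degree $s$ (Ghorbani et al., 2021). Mei et al. (2021) studied how averaging the kernel over a group $G$ changes this. They say that $G$ has *degeneracy* $\alpha$ if a fraction of order $d^{-\alpha}$ of the harmonics of each degree $k\ge\alpha$ is invariant. For $\alpha\le1$ and $d^{s-\alpha}\ll n\ll d^{s+1-\alpha}$, they proved that invariant kernel ridge regression on an invariant target $f$ has test error

$$\mathcal R=\|P_{>s}f\|^2+o_{\mathbb P}(1),\tag{1}$$

where $P_{>s}$ removes the part of degree at most $s$. They proved the same for $N$ random features, with $\min(n,N)$ in place of $n$.

The restriction $\alpha\le1$ admits cyclic shifts, but it excludes many natural groups. Adding rotations to the translations of a discrete image gives $\alpha=3/2$. The permutations of a large point cloud have no degeneracy exponent at all.

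Our approach shares two objects with the analysis of divergence estimation by Tahmasebi and Jegelka (2023b). They express the gain from a symmetry through the trace of a kernel on the invariant eigenfunctions. They control the estimation error by the *invariant spectral function*, which is the pointwise sum of the squares of these eigenfunctions. The same two objects govern regression. The spectral function at a data point acts as an implicit ridge penalty for that point, and the invariant trace is its mean. Their Weyl law concerns a fixed manifold and growing frequency, so we need a new one for fixed frequency and growing dimension.

**Table 1.** Overview of the results for kernel ridge regression.

| Groups | Sample size | Test error |
|---|---|---|
| Any compact group (Corollary 1) | $t_s\ll n\ll D_{s+1}$ | formula (1) |
| Any permutation group (Corollary 1) | $o_s\ll n\ll o_{s+1}$ | formula (1) |
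| Degeneracy $\alpha<2$ (Theorem 3) | $d^{s-\alpha}\ll n\ll d^{s+1-\alpha}$ | formula (1) |
| Any degeneracy $\alpha$ (Theorem 3) | $D_{\le s}\ll n\ll d^{s+1-\alpha}$ | weighted formula (3) |
| A group with $\alpha=2$ (Theorem 4) | $1\ll n\ll d$ | (1) is false |
| Transitions (Theorem 5) | $n\asymp D_k$ | formula (4) |

*Here $D_k$ counts invariant harmonics of degree $k$, $o_k$ counts orbits of $k$-subsets of coordinates, and $t_k=\mathbb E_g\max(1,|\operatorname{tr}g|)^k$. The symbol $\ll$ means smaller by a positive power of $d$.*

Our contributions are as follows.

- We bound the fluctuations of the invariant spectral function, uniformly over all compact groups (Theorem 1).
- We determine the plateaus of invariant kernel and random feature regression for every degeneracy, including without regularization (Theorems 2 and 3).
- We show that $\alpha=2$ is the smallest degeneracy at which (1) can fail (Theorem 4).
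- We compute the learning curve between the plateaus (Theorem 5).

## 2 Related Work

The closest work is Mei et al. (2021), whose Theorems 1 and 2 we extend. Ghosh et al. (2021) study the corresponding training dynamics, also under $\alpha\le1$. We know of no earlier characterization of the test error for $\alpha>1$.

Bietti et al. (2021) and Tahmasebi and Jegelka (2023a) allow larger groups. They prove convergence rates as $n\to\infty$, which do not determine the high-dimensional learning curve. Díaz et al. (2025) compute ranks of invariant polynomial kernels. Equivariant Weyl laws in fixed dimension go back to Donnelly (1978).

Mei et al. (2022) and Misiakiewicz and Saeed (2024) derive the test error of general kernels from concentration assumptions on the features. For invariant kernels, the difficulty is to decide whether such concentration holds. Our regression proofs use the degree splitting of Ghorbani et al. (2021) and the decoupling argument of Vershynin (2012) and Mei et al. (2022). We give them in full because the diagonal of our kernel need not concentrate.

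The transition curve is known for inner-product kernels and certain patch-based convolutional kernels (Xiao et al., 2022). Its connection with concentration of quadratic forms goes back to Bai and Zhou (2008). Bounding variances by tensor contractions is standard in Wiener chaos (Nourdin and Peccati, 2012). The new step here is to bound those contractions by the character of $G$.

## 3 Preliminaries

Let $\mathcal X$ be the unit sphere of $\mathbb R^d$ or the cube $\{\pm d^{-1/2}\}^d$, with the uniform probability measure. For functions, $\|\cdot\|_p$ is the $L^p$ norm and $\|\cdot\|=\|\cdot\|_2$. For matrices, $\|\cdot\|$ is the operator norm.

All limits are as $d\to\infty$ with degrees fixed, and implicit constants do not depend on $d$. An event has *overwhelming probability* if it fails with probability $O(d^{-A})$ for every $A$.

**Groups.** Let $G=G_d$ be a closed subgroup of $O(d)$ preserving $\mathcal X$, and let $g$ be Haar distributed on $G$. Let $V_k$ be the space of polynomials of degree $k$ on $\mathcal X$ that are orthogonal to all lower degrees. It has dimension $B_k\asymp d^k$, and $P_k$ denotes the projection onto it.

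Let $D_k$ be the dimension of the invariant subspace of $V_k$, and let $\phi_k:\mathcal X\to\mathbb R^{D_k}$ list an orthonormal basis of that subspace. Put

$$D_{\le s}=\sum_{k\le s}D_k,\qquad t_k=\mathbb E_g\max(1,|\operatorname{tr}g|)^k .$$

**Definition 1** (Mei et al., 2021). The groups $G_d$ have degeneracy $\alpha$ if $D_k\asymp d^{k-\alpha}$ for every integer $k\ge\alpha$.

**Kernels.** Let $B_kQ_k(\langle x,x'\rangle)$ be the reproducing kernel of $V_k$, so that $Q_k(1)=1$. An inner-product kernel has the form $h=\sum_kb_kQ_k$ with $b_k\ge0$. Its invariant version is

$$K(x,x')=\mathbb E_g\,h(\langle x,gx'\rangle)=\sum_k\xi_k\,\phi_k(x)^\top\phi_k(x'),\qquad \xi_k=b_k/B_k .$$

Write $K_{>s}$ for the sum over $k>s$. Its invariant trace is

$$\kappa_s=\sum_{k>s}\xi_kD_k=\mathbb E_xK_{>s}(x,x).$$

We assume throughout that $(b_k)$ converges in $\ell^1$ to a sequence $(b_k^\infty)$. On the cube we also assume that $h$ has bounded degree. Consequently $\sup_{k>s}\xi_k\lesssim d^{-s-1}$. On the sphere, this covers every fixed $h(u)=\sum c_ku^k$ with summable $c_k\ge0$, and then $b_k^\infty=c_k$.

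**Estimators.** We observe $n$ independent copies of $(x,y)$. Here $x$ is uniform, $\mathbb Ey^2\lesssim1$, and $f(x)=\mathbb E[y\mid x]$ is invariant. The test error of an estimator $\hat f$ is $\mathcal R=\|\hat f-f\|^2$. Kernel ridge regression returns

$$\hat f=\sum_iu_iK(\cdot,x_i),\qquad u=(\mathbf K+\lambda I)^{-1}\mathbf y,\qquad \mathbf K=(K(x_i,x_j))_{ij}.$$

For random features, fix an activation $\sigma$ of polynomial growth, which must be a polynomial on the cube. Put $\psi(x,w)=\mathbb E_g\sigma(\sqrt d\langle w,gx\rangle)$ and draw independent uniform $w_1,\dots,w_N\in\mathcal X$. The estimator is

$$\hat f=N^{-1/2}\sum_j\hat a_j\psi(\cdot,w_j),\qquad \hat a=\arg\min_a\ |\mathbf y-Za|^2+\lambda|a|^2,\qquad Z_{ij}=N^{-1/2}\psi(x_i,w_j).$$

The associated kernel is $K(x,x')=\mathbb E_w\psi(x,w)\psi(x',w)$. It satisfies our assumption, and the $b_k^\infty$ are the squared coefficients of $\sigma$ in the orthonormal Hermite basis (Ghorbani et al., 2021).

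We regard kernel regression as the case $N=\infty$. When $\lambda=0$, we take the minimum-norm least-squares solution.

**Definition 2.** The problem is in the *plateau regime at level $s\ge1$* if $b_k^\infty>0$ for all $k\le s$, if $0\le\lambda\lesssim\kappa_s\max(1,n/N)$, and if, for some fixed $\delta>0$,

$$d^\delta\,(D_{\le s}+d^s\kappa_s)\le\min(n,N)\le d^{s+1-\delta}\kappa_s .\tag{2}$$

When $N<\infty$, we also require that $d^\delta\min(n,N)\le\max(n,N)\le d^{1/\delta}$, and that either $\sigma$ is a polynomial or $\max(n,N)\ge d^\delta/\kappa_s$.

## 4 Main Results

We first state the local Weyl law and its consequences for general groups. We then specialize to groups of degeneracy $\alpha$, and finish with the transitions.

### 4.1 A Local Weyl Law in High Dimension

We use two conditions at level $s$:

$$(\mathrm W_s)\quad t_s\le d^{s+1-\delta}\kappa_s\ \text{ for some fixed }\delta>0,$$

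$$(\mathrm T_s)\quad t_L\lesssim d^L\kappa_s\ \text{ for some fixed }L.$$

The first is the essential one. The second only serves to control the infinite tail of the kernel.

**Theorem 1** (Local Weyl law).

*(a) For each $k\ge1$ there is a constant $C_k$ such that, for every $d$, every $G$ and every $D_k\times D_k$ matrix $A$,*

$$\operatorname{Var}\big(\phi_k(x)^\top A\,\phi_k(x)\big)\le C_k\,t_{k-1}\|A\|_F^2 .$$

*(b) If $(\mathrm W_s)$ and $(\mathrm T_s)$ hold, then for each $\eta>0$ we have $|K_{>s}(x,x)-\kappa_s|\le\eta\kappa_s$ with overwhelming probability.*

Taking $A=I$ shows that the spectral function $|\phi_k(x)|^2$ equals $D_k$ up to a relative error of order $\sqrt{t_{k-1}/D_k}$ in $L^2$. The group in Theorem 4 attains this order.

**Proof sketch for Theorem 1.** The variance is bounded by the partial traces of an operator supported on invariant tensors. The projection onto all invariant tensors is $\mathbb E_gg^{\otimes k}$, and tracing out $r$ of its factors produces the scalar $(\operatorname{tr}g)^r$. See Appendix B.

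### 4.2 Plateaus for General Groups

Given $c\in(0,1)$, define the weight

$$\omega(x)=\frac{\lambda+\kappa_s}{\lambda+\max\{K_{>s}(x,x),\,c\kappa_s\}} .$$

Let $\Pi_\omega f$ be the invariant polynomial $p$ of degree at most $s$ that minimizes $\mathbb E[\omega\,(f-p)^2]$.

**Theorem 2** (Plateaus). *Consider the plateau regime at level $s$. Assume $(\mathrm T_s)$, and assume that $K_{>s}(x,x)\ge c\kappa_s$ with overwhelming probability for a fixed $c\in(0,1)$.*

*(a) If $N>n$, then $\|\hat f-\Pi_\omega f\|=o_{\mathbb P}(1)$, and $\Pi_\omega$ has norm $O(1)$ on $L^2$. Hence*

$$\mathcal R=\|P_{>s}f\|^2+\|\Pi_\omega P_{>s}f\|^2+o_{\mathbb P}(1).\tag{3}$$

*(b) If $n>N$, then $\|\hat f-P_{\le s}f\|=o_{\mathbb P}(1)$, so (1) holds.*

*(c) Under $(\mathrm W_s)$, the lower bound on $K_{>s}(x,x)$ is automatic, and (1) holds in both cases.*

The hypotheses follow from simple counts.

**Corollary 1.** *Conditions (2), $(\mathrm W_s)$ and $(\mathrm T_s)$ hold, with a smaller $\delta$, in each of the following cases. Thus (1) holds under the remaining requirements of Definition 2.*

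*(a) $G$ is any compact group, $b_k^\infty>0$ for $k\le2s+2$, and $d^\delta t_s\le\min(n,N)\le d^{-\delta}D_{s+1}$.*

*(b) $G$ is any group of coordinate permutations, $b_k^\infty>0$ for $k\le s+1$, and $d^\delta o_s\le\min(n,N)\le d^{-\delta}o_{s+1}$. Here $o_k$ is the number of orbits on $k$-subsets of coordinates.*

**Example 1.** Let $S_m$ permute the points of a cloud of $m$ points in $\mathbb R^r$, where $d=mr$ and both $m$ and $r$ are positive powers of $d$. Then $o_k\asymp r^k$, so the plateau at level $s$ is $r^s\ll n\ll r^{s+1}$. The gain is $m^s$. It grows with the degree, so no single exponent $\alpha$ describes it.

**Proof sketch for Theorem 2.** The Gram matrix of $K_{>s}$ is nearly diagonal. Kernel regression therefore fits the low degrees by weighted least squares, with weights inversely proportional to $\lambda+K_{>s}(x_i,x_i)$. Theorem 1 tells us when these weights are constant. See Appendix C.

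### 4.3 Groups of Arbitrary Degeneracy

**Theorem 3** (Every degeneracy). *Let $G$ have degeneracy $\alpha$, and let $s\ge\max(\alpha,1)$. Assume that $b_k^\infty>0$ for all $k\le s$ and for some $k=k_*>s$. Then $\kappa_s\asymp d^{-\alpha}$. Up to the value of $\delta$, condition (2) becomes*

$$d^\delta D_{\le s}\le\min(n,N)\le d^{s+1-\alpha-\delta}.$$

*In the plateau regime the following hold.*

*(a) Formula (1) is true if $s>2\alpha-2$, and so whenever $\alpha<2$. For permutation groups it is true for every $\alpha$.*

*(b) If $k_*>2\alpha-1$, then conclusions (a) and (b) of Theorem 2 are true for every $G$.*

*Moreover, $D_{\le s}\asymp d^{s-\alpha}$ if $\alpha\le2$, if $s\ge3\alpha/2$, or if $G$ is a permutation group.*

A suitable $k_*$ exists whenever infinitely many $b_k^\infty$ are positive. In part (b), the estimator learns every invariant polynomial of degree at most $s$ and nothing of higher degree. Up to $o_{\mathbb P}(1)$, its error is within a constant factor of $\|P_{>s}f\|^2$. In this sense the saving of $d^\alpha$ holds for all $\alpha$. The window contains $D_{\le s}$ because Definition 1 does not constrain the degrees below $\alpha$.

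**Example 2.** Index the pixels of a $q\times q$ image by the field $\mathbb F_{q^2}$, so that $d=q^2$. The discrete rigid motions $z\mapsto az+b$ with $a^{q+1}=1$ form a group of order $\asymp d^{3/2}$. It acts freely on ordered pairs of distinct pixels, so $\alpha=3/2$. Allowing every $a\ne0$ adds dilations and gives $\alpha=2$. Formula (1) holds for both groups.

The bound $\alpha<2$ cannot be improved.

**Theorem 4** (Failure at degeneracy two). *Along a sequence of dimensions, there are groups of degeneracy $2$ acting on the cube, and invariant targets with $\|f\|=1$, for which the following holds. If $b_k^\infty>0$ for $k\le4$, then in the plateau regime at level $2$ with $N>n$,*

$$\mathcal R\ge\|P_{>2}f\|^2+c_0-o_{\mathbb P}(1)$$

*for a constant $c_0>0$.*

**Proof sketch for Theorem 4.** We build the group from a BCH code in such a way that all cubic invariants share one linear factor. The spectral function is then proportional to the square of that factor. The resulting weights bias the fit. See Appendix E.

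### 4.4 Transitions between Plateaus

**Theorem 5** (Transitions). *Consider kernel ridge regression and fix $k\ge1$. Assume that $b_j^\infty>0$ for $j\le k$, that $t_{k-1}\le d^{-\delta}D_k$, and that $(\mathrm W_k)$ and $(\mathrm T_k)$ hold. Let $y^2$ be uniformly integrable over $d$, and put $\sigma_\varepsilon^2=\mathbb E(y-f(x))^2$. Suppose that*

$$\frac n{D_k}\to\tau\in(0,\infty),\qquad\frac{\lambda+\kappa_k}{\xi_kD_k}\to\zeta\in(0,\infty).$$

*Let $a\in(0,\min(1,\tau))$ solve $(\tau-a)(1-a)=\zeta a$. Then*

$$\mathcal R+\sigma_\varepsilon^2=\frac{(1-a)^2\|P_kf\|^2+\|P_{>k}f\|^2+\sigma_\varepsilon^2}{1-a^2/\tau}+o_{\mathbb P}(1).\tag{4}$$

Suppose $b_{k+1}^\infty>0$. Then the conditions on $G$ hold for every permutation group with $o_{k-1}\ll o_k$. This follows from (8) below and the inequality $t_k^2\le t_{k-1}t_{k+1}$. By (9) and Appendix D, they also hold for degeneracy $\alpha$ when $k-1\ge\max(\alpha,1)$ and $k>2\alpha-1$.

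**Example 3.** For cyclic shifts, $D_j=(1+o(1))B_j/d$ for all $j\ge2$. For $k\ge2$, formula (4) is therefore the curve of the unsymmetrized kernel with $nd$ samples and penalty $\lambda d$. Each sample is worth $(1+o(1))|G|$ samples.

**Proof sketch for Theorem 5.** We reduce to ridge regression on the features $\phi_k$. Theorem 1(a) makes the leverage scores asymptotically constant, which closes the leave-one-out equations. See Appendix F.

## 5 Conclusion

The invariant trace locates the plateaus of the learning curve, and the invariant spectral function determines their heights. The formula of Mei et al. (2021) extends to every degeneracy below two and to all permutation groups. In general it must be replaced by (3).

Some cases are not covered. We do not know whether the correction in (3) can be nonzero on the sphere. Theorem 3(b) excludes polynomial kernels of degree at most $2\alpha-1$. For random features, we do not treat $n\asymp N$, and non-polynomial activations need the extra size condition in Definition 2.

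## Appendix A. Preliminaries for Proofs

Polynomials $F$ of bounded degree on $\mathcal X$ or $\mathcal X^2$ satisfy $\|F\|_p\lesssim\|F\|_2$ for every fixed $p$ (Bonami, 1970; Beckner, 1992). We call this *hypercontractivity*. With Minkowski's inequality, it gives $\big\||M\phi_k|^2\big\|_p\lesssim\|M\|_F^2$ for every matrix $M$.

If $\|X\|_p\lesssim b$ for all $p$, then the maximum of polynomially many copies of $|X|$ has expectation at most $d^{o(1)}b$. We use this fact repeatedly.

The invariant subspace of $V_k$ embeds in the space of invariant $k$-tensors, which has dimension $\mathbb E(\operatorname{tr}g)^k$. Thus

$$D_k\le t_k\le t_{k+1}\le d\,t_k .\tag{5}$$

In particular, $L$ may be increased freely in $(\mathrm T_s)$.

**Lemma 1.** *Let $L\ge2$ be even.*

*(i) $t_L\lesssim D_L+d^{L/2}$.*

*(ii) On the sphere there is a function $\rho_L$, with $\|\rho_L\|_p\lesssim d^{-L/2}$ for all $p$, such that*

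$$|\phi_k(x)|^2/B_k\le C_L\,t_Ld^{-L}+\rho_L(x)\quad\text{for all }k\ge L .$$

*(iii) If $L>s$, then $\kappa_s\lesssim\sum_{s<k<L}D_kd^{-k}+t_Ld^{-L}+d^{-L/2}$.*

*Proof.* Averaging the reproducing kernel over $G$ gives $|\phi_k(x)|^2=B_k\mathbb E_gQ_k(\langle x,gx\rangle)$. Also, $\mathbb E_x\langle x,gx\rangle=\operatorname{tr}g/d$.

(i) On both domains, $d^{L/2}Q_L(u/\sqrt d)$ converges coefficientwise to the monic Hermite polynomial of degree $L$. Hence $Q_L(u)\ge u^L/2-Cd^{-L/2}$ for large $d$. By Jensen's inequality,

$$D_L/B_L\ge\tfrac12\mathbb E(\operatorname{tr}g/d)^L-Cd^{-L/2}.$$

(ii) Laplace's formula states that $Q_k(u)=\mathbb E(u+i\sqrt{1-u^2}\,v)^k$, where $v$ is a coordinate of a uniform point of $S^{d-2}$. The base has modulus at most one. So for all $k\ge L$,

$$|Q_k(u)|\le\mathbb E(u^2+v^2)^{L/2}\le C_L(u^L+d^{-L/2}).$$

The quadratic polynomial $\Delta_g(x)=\langle x,gx\rangle-\operatorname{tr}g/d$ has mean zero and variance at most $2/d$. Take $\rho_L=C(d^{-L/2}+\mathbb E_g\Delta_g^L)$ and apply hypercontractivity.

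(iii) On the sphere, integrate (ii) and use $\sum b_k\lesssim1$. On the cube only boundedly many degrees occur, and (5) suffices. ∎

**Lemma 2.** *Let $(v_i,y_i)_{i\le n}$ be i.i.d., with $v_i$ in a separable Hilbert space. Put $\Sigma=\mathbb Ev_1v_1^\top$ and $\epsilon=n^{-1}\log(2n)\,\mathbb E\max_i|v_i|^2$. Then*

$$\mathbb E\Big\|\frac1n\sum_iv_iv_i^\top-\Sigma\Big\|\lesssim\sqrt{\|\Sigma\|\epsilon}+\epsilon,\qquad \mathbb E\Big|\frac1n\sum_iy_iv_i-\mathbb Ey_1v_1\Big|\lesssim\sqrt{\epsilon\,\mathbb Ey_1^2}.$$

*Proof.* The first bound is the inequality of Rudelson (1999), in the form of Vershynin (2012, Theorem 5.48). It does not involve the dimension, so it extends to Hilbert space by approximation. By symmetrization, the second expectation is at most $\frac2n\mathbb E(\sum y_i^2|v_i|^2)^{1/2}$. Bound each $|v_i|$ by the maximum and apply Cauchy–Schwarz. ∎

**Lemma 3.** *For any $G$, if $n\le d^{s+1-\delta}\kappa_s$, then the off-diagonal part of $\mathbf K_{>s}=(K_{>s}(x_i,x_j))_{ij}$ has norm $o_{\mathbb P}(\kappa_s)$.*

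*Proof.* Write $\kappa=\kappa_s$ and $\xi_*=\sup_{k>s}\xi_k$, so that $n\xi_*\lesssim d^{-\delta}\kappa$. The degrees above $2s+2$ contribute an off-diagonal matrix with expected squared Frobenius norm at most

$$n^2\sum_{k>2s+2}\xi_k^2D_k\lesssim n^2d^{-2s-3}\kappa=o(\kappa^2).$$

Let $H$ be the Gram matrix of the remaining degrees. Its diagonal entries have $L^p$ norms $O(\kappa)$, so Lemma 2 gives $\mathbb E\|H\|\le d^{o(1)}\kappa$. For $i\ne j$ we have $\mathbb EH_{ij}^2\le\xi_*\kappa$. By hypercontractivity, $\mathbb E\max_{i\ne j}H_{ij}^2\le d^{o(1)}\xi_*\kappa$.

The off-diagonal part of $H$ is four times the average of the blocks $H_{I,I^c}$ over all $I\subseteq[n]$. Fix $I$ and condition on the samples outside it. The rows of the block are then i.i.d., and their second moment matrix has norm at most $\xi_*\|H_{I^c,I^c}\|$. By Lemma 2,

$$\mathbb E\|H_{I,I^c}\|^2\lesssim n\xi_*\mathbb E\|H\|+n\log(2n)\,\mathbb E\max_{i\ne j}H_{ij}^2\le d^{-\delta+o(1)}\kappa^2 .\qquad∎$$

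## Appendix B. Proof of Theorem 1

**Part (a).** Write $x=z/|z|$. Here $z$ is standard Gaussian for the sphere and has independent uniform signs for the cube. Let $\mathcal T$ be the space of symmetric $k$-tensors that are traceless (sphere) or vanish whenever two indices agree (cube).

The map $T\mapsto\langle T,x^{\otimes k}\rangle$ is a $G$-equivariant isomorphism from $\mathcal T$ to $V_k$, and $\mathbb E\langle T,z^{\otimes k}\rangle^2=k!\,|T|^2$. So there are orthonormal invariant tensors $T_a$ with

$$\phi_{k,a}(x)=\big(\mathbb E|z|^{2k}/k!\big)^{1/2}\langle T_a,x^{\otimes k}\rangle .$$

Let $S=\sum_{a,b}A_{ab}T_aT_b^\top$, an operator on $(\mathbb R^d)^{\otimes k}$ with $\|S\|_F=\|A\|_F$. Put $F(z)=\langle z^{\otimes k},Sz^{\otimes k}\rangle$. Then $\mathbb E[F\mid x]=k!\,\phi_k^\top A\phi_k$, so it suffices to bound $\operatorname{Var}F$.

Let $H_j(z)$ be the Hermite tensor of order $j$ in the Gaussian case. For signs, let it be $z^{\otimes j}$ with every entry that has a repeated index set to zero. In both cases different orders are orthogonal, and $\mathbb E\langle U,H_j\rangle^2\le j!\,|U|^2$.

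Writing $\operatorname{Tr}_r$ for the partial trace over $r$ factors, we have

$$F=\sum_{r=0}^kr!\binom kr^2\big\langle\operatorname{Tr}_rS,\ H_{2k-2r}(z)\big\rangle .$$

For Gaussians this is the product formula for multiple Wiener integrals, since $\langle T,z^{\otimes k}\rangle=\langle T,H_k\rangle$ for traceless $T$. For signs it follows by grouping pairs of monomials by their number $r$ of common indices. The term $r=k$ is constant, so

$$\operatorname{Var}F\le C_k\sum_{r=0}^{k-1}\|\operatorname{Tr}_rS\|_F^2 .$$

Let $\Gamma=\mathbb E_gg^{\otimes k}$, the orthogonal projection onto the invariant tensors. Then $S=S\Gamma$. For any operator $X$ on $(\mathbb R^d)^{\otimes(k-r)}$,

$$\langle\operatorname{Tr}_rS,X\rangle=\langle S,(X\otimes I)\Gamma\rangle\le\|A\|_F\,\|(X\otimes I)\Gamma\|_F .$$

Since $X^\top X\succeq0$ and $g^{\otimes(k-r)}$ is orthogonal,

$$\|(X\otimes I)\Gamma\|_F^2=\mathbb E_g\Big[\operatorname{tr}\big(X^\top Xg^{\otimes(k-r)}\big)(\operatorname{tr}g)^r\Big]\le t_r\|X\|_F^2 .$$

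Hence $\|\operatorname{Tr}_rS\|_F^2\le t_r\|A\|_F^2\le t_{k-1}\|A\|_F^2$, which proves (a).

**Part (b).** Write $\kappa=\kappa_s$. For fixed $k>s$, part (a), hypercontractivity, (5) and $(\mathrm W_s)$ give

$$\big\|\xi_k(|\phi_k|^2-D_k)\big\|_p\lesssim\sqrt{\xi_kt_{k-1}}\sqrt{\xi_kD_k}\lesssim\sqrt{t_sd^{-s-1}\kappa}\le d^{-\delta/2}\kappa .$$

Since $p$ is arbitrary, Markov's inequality handles any fixed number of degrees. This finishes the proof on the cube.

On the sphere, $(\mathrm W_s)$ implies $\kappa\ge d^{-s-1}$. Choose an even $L\ge2s+4$ for which $(\mathrm T_s)$ holds. By Lemma 1(ii), for every $k_1\ge L$,

$$K_{>k_1}(x,x)\le\big(C\kappa+\rho_L(x)\big)\sum_{k>k_1}b_k,\qquad\|\rho_L\|_p\lesssim\kappa/d .\tag{6}$$

By $\ell^1$ convergence, a large fixed $k_1$ makes the last sum as small as we wish for all large $d$. Then this tail has mean at most $\eta\kappa/3$, and it is at most $\eta\kappa/3$ with overwhelming probability. ∎

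## Appendix C. Proof of Theorem 2 and Corollary 1

Write $\kappa=\kappa_s$, $\gamma=\lambda+\kappa$, $m=D_{\le s}$ and $\xi_*=\sup_{k>s}\xi_k$. Let $\phi=(\phi_0,\dots,\phi_s)$, and let $\Phi$ have rows $\phi(x_i)^\top$. Let $\Lambda$ be the diagonal matrix of the corresponding eigenvalues $\xi_k$, so that $\|\Lambda^{-1}\|\lesssim d^s$. Matrix errors are measured in operator norm, and order symbols for random quantities hold in probability.

By (2), $\kappa\ge d^{-s-1}$. So (6) remains valid without $(\mathrm W_s)$. Together with hypercontractivity it gives $\|K_{>s}(x,x)\|_p\lesssim\kappa$ for every $p$.

### C.1 The weighted projection

We have $\omega\le1/c$ and $\|1/\omega\|_2\lesssim1$. For a polynomial $p$ of degree at most $s$ with $\|p\|=1$,

$$1\le\mathbb E[\omega p^2]\,\mathbb E[p^2/\omega]\lesssim\mathbb E[\omega p^2].$$

Hence $\Sigma_\omega=\mathbb E[\omega\phi\phi^\top]$ has a bounded inverse. It follows that the operator $\Pi_\omega f=\phi^\top\Sigma_\omega^{-1}\mathbb E[\omega\phi f]$ is bounded on $L^2$.

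Under $(\mathrm W_s)$, Theorem 1(b) gives the lower bound on the diagonal and also $\|\omega-1\|_4\to0$. By Hölder's inequality and hypercontractivity, $\|\Sigma_\omega-I\|\to0$ and $|\mathbb E[(\omega-1)\phi f]|\to0$. Thus (c) follows from (a) and (b).

### C.2 Kernel regression

Let $\Omega=\operatorname{diag}(\omega(x_i))$ and $A=\mathbf K_{>s}+\lambda I$. Lemma 3 and a union bound over the diagonal give $A/\gamma=\Omega^{-1}+o(1)$. Since $\|\Omega\|\le1/c$, we get $\gamma A^{-1}=\Omega+o(1)$.

The coefficient vector of $P_{\le s}\hat f$ is

$$\Lambda\Phi^\top(\Phi\Lambda\Phi^\top+A)^{-1}\mathbf y=\Big(\frac{\gamma\Lambda^{-1}}n+\frac{\Phi^\top(\gamma A^{-1})\Phi}n\Big)^{-1}\frac{\Phi^\top(\gamma A^{-1})\mathbf y}n .\tag{7}$$

By (2), $\gamma\|\Lambda^{-1}\|/n\to0$. Since $n\ge d^\delta m$, Lemma 2 gives

$$\Phi^\top\Phi/n=I+o(1),\qquad\Phi^\top\Omega\Phi/n=\Sigma_\omega+o(1),\qquad\Phi^\top\Omega\mathbf y/n=\mathbb E[\omega\phi f]+o(1).$$

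As $|\mathbf y|^2=O(n)$, we conclude that $P_{\le s}\hat f=\Pi_\omega f+o(1)$. For the high degrees,

$$\|P_{>s}\hat f\|^2\le\xi_*\,u^\top\mathbf K_{>s}u\le\xi_*\,\mathbf y^\top(\mathbf K+\lambda I)^{-1}\mathbf y=O(n\xi_*/\kappa)=o(1).$$

This proves (a) for $N=\infty$. Formula (3) follows because $\Pi_\omega$ fixes $P_{\le s}f$.

### C.3 A covariance estimate for random features

The function $\psi$ is symmetric in its arguments. By the Funk–Hecke formula and its analogue on the cube,

$$\psi(x,w)=\phi(x)^\top\Theta\phi(w)+\psi_>(x,w),$$

where $\Theta$ is diagonal and $\Theta^2=\Lambda$. The remainder is orthogonal to $\phi$ in each variable, and $\mathbb E_w\psi_>(x,w)\psi_>(x',w)=K_{>s}(x,x')$.

Put $n_-=\min(n,N)$ and $n_+=\max(n,N)$. If $\sigma$ is a polynomial, hypercontractivity gives $\|\psi_>\|_p^2\lesssim\kappa$. Otherwise, Jensen's inequality and the growth bound on $\sigma$ give $\|\psi_>\|_p^2\lesssim1$. In both cases Definition 2 yields $\|\psi_>\|_p^2\lesssim d^{-\delta}\kappa n_+$.

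Let $z_1,\dots,z_{n_-}$ be the smaller of the two samples $(x_i)$ and $(w_j)$. Define

$$v(z)=\big(\phi(z),\ \kappa^{-1/2}\psi_>(z_1,z),\ \dots,\ \kappa^{-1/2}\psi_>(z_{n_-},z)\big).$$

Given the $z_i$, its second moment matrix is $\Sigma=I_m\oplus\kappa^{-1}(K_{>s}(z_i,z_j))_{ij}$. By Lemma 3 and the bounds on the diagonal, $\frac c2I\preceq\Sigma\preceq d^{\delta/4}I$ with probability tending to one.

Given $z$, the terms $\psi_>(z_i,z)^2$ are i.i.d. with mean $K_{>s}(z,z)$. Rosenthal's inequality for nonnegative sums therefore gives

$$\big\||v|^2\big\|_p\lesssim m+n_-+n_-^{1/p}\kappa^{-1}\|\psi_>\|_{2p}^2\lesssim n_-^{1/p}d^{-\delta}n_+ .$$

Apply Lemma 2 to the larger sample, conditionally on the smaller one. Its parameter satisfies $\mathbb E\epsilon\le d^{-\delta+o(1)}$. Thus the empirical second moment matrix of $v$ is $\Sigma+o(1)$. When $n>N$, the empirical mean of $yv$ is also $\mathbb E[yv]+o(1)$.

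Below, $\Psi$ has rows $N^{-1/2}\phi(w_j)^\top$ and $J=\Psi^\top\Psi$. Since $N\ge d^\delta m$, we have $J=I+o(1)$. Let $\mathbf W=(K_{>s}(w_i,w_j))_{ij}$. Lemma 2 gives

$$\mathbb E\|\mathbf W\|/N\lesssim\xi_*+d^{o(1)}\kappa/N .$$

### C.4 The case $n<N<\infty$

Write $Z=\Phi\Theta\Psi^\top+Z_>$. By C.3, $Z_>\Psi=o(\sqrt\kappa)$ and $Z_>Z_>^\top=\mathbf K_{>s}+o(\kappa)$. Set

$$E=Z_>\Psi J^{-1},\qquad Z'=Z_>-E\Psi^\top,\qquad\tilde\Phi=\Phi+E\Theta^{-1},\qquad\tilde\Lambda=\Theta J\Theta .$$

Then $Z'\Psi=0$ and $ZZ^\top=\tilde\Phi\tilde\Lambda\tilde\Phi^\top+Z'Z'^\top$. Moreover,

$$Z'Z'^\top=\mathbf K_{>s}+o(\kappa),\qquad\|\tilde\Phi-\Phi\|^2=o(\kappa d^s)=o(n),\qquad\|\tilde\Lambda^{-1}\|=O(d^s).$$

We have $\hat a=Z^\top(ZZ^\top+\lambda I)^{-1}\mathbf y$. So the low-degree coefficient vector $\Theta\Psi^\top\hat a$ is given by (7), with $\tilde\Phi$, $\tilde\Lambda$ and $Z'Z'^\top+\lambda I$ in place of $\Phi$, $\Lambda$ and $A$. It has the same limit as in C.2.

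Finally, $|\hat a|^2\le\mathbf y^\top(ZZ^\top+\lambda I)^{-1}\mathbf y=O(n/\kappa)$. Therefore

$$\|P_{>s}\hat f\|^2\le|\hat a|^2\|\mathbf W\|/N=O\big(n\xi_*/\kappa+d^{o(1)}n/N\big)=o(1).$$

### C.5 The case $n>N$

For $a\in\mathbb R^N$, the corresponding predictor is $f_a=v^\top\theta$ with $\theta=(\Theta\Psi^\top a,\sqrt{\kappa/N}\,a)$. By C.3, $|\theta|\lesssim\|f_a\|$. Also,

$$\mathbb E\sum_j\kappa^{-1}\langle f,\psi_>(\cdot,w_j)\rangle^2\le N\xi_*\|f\|^2/\kappa=o(1).$$

Hence $\langle P_{>s}f,f_a\rangle=o(\|f_a\|)$ uniformly in $a$. With C.3 this gives, again uniformly in $a$,

$$\frac{|\mathbf y-Za|^2-|\mathbf y|^2}n=\|f_a-P_{\le s}f\|^2-\|P_{\le s}f\|^2+o(1+\|f_a\|^2).$$

Take $a_0=\Psi J^{-1}\Theta^{-1}\mathbb E[\phi f]$. Then $P_{\le s}f_{a_0}=P_{\le s}f$ and $|a_0|^2=O(d^s)$. By (2), both $\|P_{>s}f_{a_0}\|^2$ and $\lambda|a_0|^2/n$ are $O(d^{s+o(1)}\kappa/N)=o(1)$.

Comparing the objective at $\hat a$ and at $a_0$ gives $\|\hat f-P_{\le s}f\|^2=o(1+\|\hat f\|^2)$. This proves (b). ∎

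### C.6 Proof of Corollary 1

Lemma 1(iii) with $L=2s+2$, together with (5), gives $\kappa_s\lesssim t_{s+1}d^{-s-1}\le t_sd^{-s}$. Thus $D_{\le s}+d^s\kappa_s\lesssim t_s$.

Since $b_{s+1}^\infty>0$, we also have $d^{s+1}\kappa_s\gtrsim D_{s+1}$. So the window in (a) implies both (2) and $(\mathrm W_s)$. Since $b_L^\infty>0$, Lemma 1(i) gives $t_L\lesssim D_L+d^{s+1}\lesssim d^L\kappa_s$, which is $(\mathrm T_s)$.

Now let $G$ be a permutation group. The orbit sums of multilinear monomials show that $D_k\ge o_k$ on both domains. By Burnside's lemma, $\mathbb E(\operatorname{tr}g)^k$ counts the orbits on $k$-tuples, so it is $O(o_1+\dots+o_k)$. For $d\ge2k$, we have $o_1\le\dots\le o_k$ (Livingstone and Wagner, 1965). Therefore

$$t_k\asymp D_k\asymp o_k\quad\text{for permutation groups.}\tag{8}$$

The argument above now gives (2) and $(\mathrm W_s)$, and $(\mathrm T_s)$ holds with $L=s+1$. ∎

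## Appendix D. Proof of Theorem 3

Take an even $L>\max(s,2\alpha)$. Lemma 1(i) gives $t_L\lesssim d^{L-\alpha}$, and Lemma 1(iii) then gives $\kappa_s\lesssim d^{-\alpha}$. Conversely, $\kappa_s\ge\xi_{k_*}D_{k_*}\gtrsim d^{-\alpha}$. This proves $\kappa_s\asymp d^{-\alpha}$ and $(\mathrm T_s)$. Since $d^s\kappa_s\asymp D_s$, condition (2) takes the stated form.

We claim that for every integer $j\ge\max(\alpha,1)$ with $j>2\alpha-2$,

$$t_j\lesssim d^{\,j+1-\alpha-\delta'}\quad\text{for some }\delta'>0.\tag{9}$$

The assumption on $j$ says that $j/2<j+1-\alpha$. For even $j$, Lemma 1(i) gives $t_j\lesssim d^{j-\alpha}+d^{j/2}$. For odd $j$, Hölder's inequality and Lemma 1(i) give

$$t_j\le t_{j+1}^{j/(j+1)}\lesssim d^{(j+1-\alpha)j/(j+1)}+d^{j/2}.$$

Both bounds imply (9).

**Part (a).** If $s>2\alpha-2$, then (9) with $j=s$ gives $(\mathrm W_s)$. For permutation groups, (8) gives $t_s\asymp d^{s-\alpha}$, and $(\mathrm W_s)$ again follows. Apply Theorem 2(c). When $\alpha<2$, we have $s\ge\alpha>2\alpha-2$ automatically.

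**Part (b).** By (9) with $j=k_*-1$, we have $t_{k_*-1}\lesssim d^{-\delta'}D_{k_*}$. Theorem 1(a) and hypercontractivity then give $|\phi_{k_*}(x)|^2\ge D_{k_*}/2$ with overwhelming probability. On this event, $K_{>s}(x,x)\gtrsim d^{-\alpha}\asymp\kappa_s$. So Theorem 2 applies.

**The size of $D_{\le s}$.** Only the degrees $1\le k<\alpha$ need a bound, so assume $\alpha>1$.

- For permutation groups, use (5) and (8).
- If $\alpha\le2$, only $k=1$ occurs. Choose an orthogonal basis of the invariant linear forms, with disjoint supports in the case of the cube. Products of distinct basis elements lie in $V_2$, so $\binom{D_1}2\le D_2$. Thus $D_1\lesssim1+D_2$.
- If $s\ge3\alpha/2$, choose an even $L\in[\alpha,2\alpha]$. Then $t_L\lesssim d^{L/2}$, so $D_k\le t_L^{k/L}\lesssim d^{\alpha/2}\le d^{s-\alpha}$. ∎

## Appendix E. Proof of Theorem 4

**The group.** Let $q$ be a power of two and let $d=2q+2$. Write $z=\sqrt d\,x\in\{\pm1\}^d$. We give each coordinate a label in $\mathbb F_q^2\times\mathbb F_2$.

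- There are four special coordinates $z_1,\dots,z_4$, each with label $(0,0,1)$.
- For $a\in\mathbb F_q\setminus\{0\}$ and $e\in\mathbb F_2$, there is a coordinate $z_{a,e}$ with label $(a,a^3,e)$.

Each additive character of $\mathbb F_q^2\times\mathbb F_2$ acts on the cube, multiplying every coordinate by its value at that coordinate's label. Let $G$ be generated by these sign changes and the permutations of the four special coordinates.

A monomial is fixed by the sign changes exactly when its labels sum to zero. So $D_k$ is the number of $S_4$-orbits of zero-sum $k$-sets of coordinates.

**The degeneracy.** Let $c_j$ count the tuples in $\mathbb F_q^j$ with $\sum a_i=\sum a_i^3=0$. The system $a+b=u$, $a^3+b^3=v$ has at most two solutions if $u\ne0$, because it determines $ab$. It has at most $q$ solutions if $u=0$. Hence $c_j\le3q^{j-2}$ for $j\ge3$. Since $c_2=q$, we get

$$D_k\lesssim\max_{j\le k}c_j\lesssim q^{k-2}\quad\text{for }k\ge3 .$$

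We now check the matching lower bounds.

- The zero-sum pairs consist of two special coordinates, so $D_2=1$.
- If $a+b+c=0$, then $a^3+b^3+c^3=abc$. So a zero-sum triple must consist of $z_{a,0}$, $z_{a,1}$ and one special coordinate. Thus $D_3=q-1$.
- The sets $\{z_{a,0},z_{a,1},z_{b,0},z_{b,1}\}$ show that $D_4\gtrsim q^2$.
- Let $k\ge5$. For a nontrivial additive character $\chi$ of $\mathbb F_q$ and $(u,v)\ne(0,0)$, we have $|\sum_a\chi(ua+va^3)|\le2\sqrt q$ (Carlitz and Uchiyama, 1957). Fourier inversion gives $c_k=q^{k-2}+O(q^{k/2})$. Only $O(c_{k-1}+qc_{k-2})=O(q^{k-3})$ of these tuples have a zero or repeated entry. Each remaining tuple gives the zero-sum set $\{z_{a_i,0}\}$, so $D_k\gtrsim q^{k-2}$.

Hence $G$ has degeneracy $2$.

**The weight.** The functions $z_{a,0}z_{a,1}(z_1+\dots+z_4)/2$ form an orthonormal basis of the cubic invariants. Therefore

$$|\phi_3(x)|^2=D_3\,U,\qquad U=(z_1+\dots+z_4)^2/4 .$$

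The variable $U$ takes the values $0,1,4$ with probabilities $3/8,\,1/2,\,1/8$.

The argument of Appendix D gives $(\mathrm W_3)$ and $(\mathrm T_3)$, since $3>2\alpha-2$. By Theorem 1(b), $K_{>3}(x,x)/\kappa_3\to1$. Taking $c$ small enough, the weight at level $2$ satisfies

$$\omega=\frac{\rho+1}{\rho+U}+o(1)\ \text{ in }L^2,\qquad\rho=\frac{\lambda+\kappa_3}{\xi_3D_3}\asymp1 .$$

**The target.** Let $f=z_1z_2z_3z_4$. It is invariant and lies in $V_4$. It equals $-1$ when $U=1$ and $+1$ otherwise. Hence

$$\mathbb E[\omega f]=\frac{\rho+1}8\Big(\frac3\rho-\frac4{\rho+1}+\frac1{\rho+4}\Big)+o(1)=\frac3{2\rho(\rho+4)}+o(1).$$

The normal equations give $\mathbb E[\omega\,\Pi_\omega f]=\mathbb E[\omega f]$. Since $\omega$ is bounded, $\|\Pi_\omega f\|\gtrsim1$. Theorem 3(b) with $k_*=4$ gives (3), which completes the proof. ∎

## Appendix F. Proof of Theorem 5

Put $p=D_k$, $m=D_{\le k-1}$, $\gamma=\lambda+\kappa_k$ and $\nu=\gamma/\xi_k$. Then $\nu/p\to\zeta$, and $m\lesssim t_{k-1}\le d^{-\delta}p$. Let $\phi=(\phi_0,\dots,\phi_{k-1})$ and $z=\phi_k(x)$. Let $\Phi$ and $Y$ be the corresponding design matrices, and put $X=(\Phi,Y)$.

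**Step 1: reduction to a finite ridge problem.** Theorem 1(a) and hypercontractivity give $|z|^2\le2p$ with overwhelming probability.

We use the following consequence of Tikhomirov (2018, Theorem 1). Take $n'\ge2p$ i.i.d. centered isotropic vectors in $\mathbb R^p$ whose one-dimensional marginals have uniformly bounded sixth moments. Then $\|\sum z_iz_i^\top\|\lesssim n'+\max|z_i|^2$ with probability at least $1-1/p$. Adding samples if necessary, we get $\|Y\|^2=O(n)$.

By Lemma 2, $\Phi^\top\Phi/n=I+o(1)$. Hence the matrix $M=X^\top X+(0\oplus\nu I)$ satisfies $\|M^{-1}\|=O(1/n)$.

Since $n\asymp D_k\le t_k$, condition $(\mathrm W_k)$ allows us to apply Lemma 3 at level $k$. With Theorem 1(b), it gives $\mathbf K_{>k}+\lambda I=\gamma(I+o(1))$. As in C.2, $\|P_{>k}\hat f\|=o(1)$. For $j<k$ we have $\gamma/\xi_j=O(n/d)$. So (7) shows that the coefficient vector of $P_{\le k}\hat f$ is $M^{-1}X^\top\mathbf y+o(1)$.

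Let $\theta_*=\mathbb E[yz]$. We must show that the prediction error on a fresh pair $(x,y)$ is

$$\frac{\mathbb Ey^2-|\mathbb E[y\phi]|^2-(2a-a^2)|\theta_*|^2}{1-a^2/\tau}+o(1).\tag{10}$$

We prove this without assuming that $\mathbb E[y\mid x]$ is invariant. The map $M^{-1}X^\top$ has norm $O(n^{-1/2})$, so uniform integrability lets us truncate $y$. This map also sends $\Phi\beta$ to $(\beta,0)$, so we may then subtract $\phi^\top\mathbb E[y\phi]$ from $y$. From now on, all moments of $y$ are bounded and $\mathbb E[y\phi]=0$.

Let $R=(Y^\top Y+\nu I)^{-1}$, $\theta=RY^\top\mathbf y$ and $r=\mathbf y-Y\theta$. Then

$$M^{-1}X^\top\mathbf y=(0,\theta)+M^{-1}(\Phi^\top r,0).\tag{11}$$

**Step 2: leaving one sample out.** Let $R_i$ and $\theta_i$ be computed without sample $i$. Put $e_i=y_i-z_i^\top\theta_i$ and $\ell_i=z_i^\top R_iz_i$. The Sherman–Morrison formula gives

$$r_i=\frac{e_i}{1+\ell_i},\qquad\theta-\theta_i=R_iz_ir_i,\qquad p=\sum_i\frac{\ell_i}{1+\ell_i}+\nu\operatorname{tr}R .$$

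We have $\|R_i\|\le1/\nu$ and $|\theta_i|^2\le|\mathbf y|^2/\nu$. By hypercontractivity, $e_i$ and $r_i$ have bounded moments of every order.

By Theorem 1(a), the conditional variance of $\ell_i$ given the other samples is $O(t_{k-1}p/\nu^2)=o(1)$. Its conditional mean is $\operatorname{tr}R_i$. Since $|\operatorname{tr}R-\operatorname{tr}R_i|\le1/\nu$, the Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}R)=o(1)$. Thus $\ell_i-\mathbb E\operatorname{tr}R\to0$ in $L^2$.

The identity for $p$ now shows that $\ell_i\to\ell$, the unique positive solution of

$$1=\frac{\tau\ell}{1+\ell}+\zeta\ell .$$

Then $a=\tau\ell/(1+\ell)=1-\zeta\ell$, and $r_i-e_i/(1+\ell)\to0$ in $L^2$.

**Step 3: concentration.** We use Efron–Stein in the form $\mathbb E|F-\mathbb EF|^2\le\sum_i\mathbb E|F-F_i|^2$, where $F_i$ omits sample $i$.

Removing sample $i$ changes $\langle\theta_*,\theta\rangle$ by $\theta_*^\top R_iz_ir_i$. It changes $|\theta|^2$ by $2\theta_i^\top R_iz_ir_i+|R_iz_i|^2r_i^2$. Both changes are $O(1/n)$ in $L^2$, so both quantities have variance $O(1/n)$.

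Removing sample $i$ changes $\Phi^\top r$ by

$$\big(\phi(x_i)-\Phi_{-i}^\top Y_{-i}R_iz_i\big)r_i .$$

Since $\|\Phi_{-i}^\top Y_{-i}R_i\|_F\le\|\Phi_{-i}\|_F/\sqrt\nu$, this change is $O(\sqrt m)$ in $L^2$. So $\Phi^\top r/n$ has total variance $O(m/n)=o(1)$.

Its mean is $\mathbb E[\phi(x_1)r_1]$. This is $o(1)$ by Step 2 and Bessel's inequality, because $\mathbb E[\phi(x_1)e_1]=0$. Hence the last term in (11) is $o(1)$. The prediction error is therefore $\mathcal E+o(1)$, where

$$\mathcal E=\mathbb Ey^2-2\langle\theta_*,\mathbb E\theta\rangle+\mathbb E|\theta|^2 .$$

**Step 4: the expectations.** The normal equations give $\nu\theta=\sum_iz_ir_i$ and $\nu|\theta|^2=\sum_ir_i(y_i-r_i)$. Take expectations in the first identity. By Step 2 and Bessel's inequality,

$$\zeta\,\mathbb E\theta=\frac\tau{1+\ell}(\theta_*-\mathbb E\theta)+o(1).$$

Thus $\mathbb E\theta=a\theta_*+o(1)$.

For the second identity, we have $\mathbb E[y_1e_1]=\mathbb Ey^2-a|\theta_*|^2+o(1)$ and $\mathbb Ee_1^2=\mathcal E+o(1)$. Also $\tau/(\zeta(1+\ell))=a/(1-a)$ and $1/(1+\ell)=1-a/\tau$. Therefore

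$$\mathbb E|\theta|^2=\frac a{1-a}\Big(\mathbb Ey^2-a|\theta_*|^2-(1-a/\tau)\,\mathcal E\Big)+o(1).$$

Substituting into the definition of $\mathcal E$ gives

$$(1-a^2/\tau)\,\mathcal E=\mathbb Ey^2-(2a-a^2)|\theta_*|^2+o(1).$$

This is (10), which equals (4) when $f$ is invariant. ∎
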